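\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sig}{\mathbf{Sig}}
\newcommand{\geovsig}{\mathbf{gVSig}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tg}{\mathsf{t}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{The Complexity of the Geometric Volterra Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study the cost of evaluating one component of degree $n$ of the geometric Volterra signature $\geovsig(\bX)$ of a piecewise linear path, to a prescribed number of digits. For separable kernels, [Ali, Feng \& Tindel, arXiv:2611.31967, 2026] reduces these components to a classical signature. They can then be evaluated in polynomial time if the factors of the kernel can be approximated efficiently. We prove that for every fixed non-separable analytic kernel that is not identically zero at the terminal time, evaluation is \#P-hard, even for scalar paths. Under the Exponential Time Hypothesis it needs time exponential in $n$, and for fractional kernels of non-integer order the exponent of the input length cannot be $o(n/\log n)$. For efficiently computable completely monotone kernels other than exponentials, the components of increasing paths in $\RR^3$ are NP-hard to approximate within a factor $\exp(n^{1-\varepsilon})$.
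\end{abstract}

\maketitle

\section{Introduction}
Signatures are useful descriptions of sequential data for two reasons. Their linear combinations form an algebra, which leads to universal approximation. Their components can also be computed by a short recursion along the data. When memory is introduced through a Volterra kernel $k$, one would like to keep both properties.

The classical Volterra signature goes back to Harang and Tindel \cite{HT}, and was developed as a feature map by Hager, Harang, Pelizzari and Tindel \cite{HHPT}. The latter authors also gave algorithms for it \cite{HHPT2}. On a series with $M$ steps, the cost at a fixed level is $O(M^2)$ for a general approximation scheme, $O(M\log M)$ for convolution kernels, and $O(M)$ for kernels with a finite-dimensional state space. This signature does not satisfy the shuffle identity.

Ali, Feng and Tindel \cite{AFT} obtained a shuffle identity by enlarging the index set. In their geometric Volterra signature $\geovsig$, a ladder orders the integration times, and a second tree places the kernel factors. These integrals occur in the cubature method of Feng and Zhang \cite{FZ} and in the Taylor expansions of Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite{CHPP}. For a separable kernel $k(t,s)=g(t)h(s)$ with smooth factors, \cite[Theorem 7.5]{AFT} expresses every component through the classical signature of an extended path. We ask how far this case can be extended as a method of computation.

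The obstruction already appears in kernel trees of height two. Put $K(t,s)=k(1,t)k(t,s)$. For a scalar path $\bX$ and a permutation $\sigma$ of $\{1,\dots,m\}$, one component of $\geovsig(\bX)$ is
\begin{equation}\label{eq:perm}
\int_{0<s_1<\dots<s_m<t_1<\dots<t_m<1}\ \prod_{i=1}^m K(t_{\sigma(i)},s_i)\,
d\bX_{s_1}\cdots d\bX_{s_m}\,d\bX_{t_1}\cdots d\bX_{t_m}.
\end{equation}
For $m=1$ this is a component of the classical Volterra signature. All the trees in \eqref{eq:perm} occur in the $m$-th shuffle power of that single tree. They therefore belong to every family of trees that contains the classical ones and whose span is closed under the shuffle product.

Below, $n$ is the degree of the tree, $L$ is the length of the input including the number of requested digits, and ETH is the Exponential Time Hypothesis. Analytic kernels may be singular on the diagonal and are assumed to satisfy $k(1,\cdot)\not\equiv0$. We prove the following.

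\begin{itemize}
\item \emph{Hardness for all non-separable analytic kernels.} For each such kernel, evaluating \eqref{eq:perm} is \#P-hard, even for scalar time series with integer increments bounded by $n$. Under ETH it takes time exponential in $n$ (Theorem \ref{thm:main}). Examples are $t-s$ and a sum of two distinct exponentials. Kernels of rank $R$ with efficiently approximable factors admit time $R^nL^{O(1)}$ (Proposition \ref{prop:upper}). So the threshold at rank one and the exponential order are both sharp.

\item \emph{Fractional kernels.} For $(t-s)^\beta$ with $\beta>-1$ not an integer, ETH also excludes time $f(n)L^{o(n/\log n)}$ for every function $f$ (Theorem \ref{thm:frac}).

\item \emph{Hardness without cancellation.} For an efficiently computable completely monotone kernel other than an exponential, the components of increasing paths in $\RR^3$ are NP-hard to approximate within a factor $\exp(n^{1-\varepsilon})$ (Theorem \ref{thm:pos}).

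\item \emph{An unconditional bound on reductions.} For a non-separable analytic kernel, a word polynomial that represents \eqref{eq:perm} through the signature of a locally defined extended path has size at least $2^{n/2}$ (Theorem \ref{thm:rank}).
\end{itemize}

The first three statements are worst-case bounds for single components, and the first two concern evaluation to polynomially many digits. They do not exclude coarse additive estimates by sampling, or fast algorithms for particular linear combinations of components. We know of no earlier lower bound on the cost of evaluating $\geovsig$.

The main proof has two parts. First, we encode counting problems in the signatures of two planar lattice paths, contracted along a permutation. Second, we recover this contraction from \eqref{eq:perm}. A scalar path would produce it directly if its clock could jump back and forth between two instants, and we reach such clocks by analytic continuation from increasing ones.

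Several tools are borrowed. The closest phenomenon we know is the hardness of counting permutation patterns, due to Berendsohn, Kozma and Marx \cite{BKM}, which also comes from the interaction of two linear orders. Interpolation in counting reductions goes back to Valiant \cite{Val}, and computation by commutators to Barrington \cite{Bar} and Ben-Or and Cleve \cite{BC}. Lemma \ref{lem:product} adapts the triangularity of Lyndon brackets \cite{Reu}. Theorem \ref{thm:pos} uses the standard amplification from maximum cuts to Ising partition functions, as in \cite{JS}. Theorem \ref{thm:rank} is a rank argument in the manner of Nisan \cite{Nis}.

\section{Preliminaries}
We first state the evaluation problem. We then recall the facts about signatures and counting problems that the proofs use. We write $[n]=\{1,\dots,n\}$, and $\mathfrak S_n$ for its permutation group. The kernel is always fixed. The positive constants $C$ and $c_0$ may depend on it and may change from line to line.

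\subsection{Kernels, trees and the evaluation problem}
Let $\Delta=\{(t,s):0<s<t\le1\}$.

\begin{defn}[Kernels]
A \emph{kernel} is a measurable function $k:\Delta\to\RR$ with $\sup_t\int_0^t|k(t,s)|\,ds<\infty$. It is \emph{separable} if $k(t,s)=g(t)h(s)$ on $\Delta$. It is \emph{analytic} if it is real analytic on a neighbourhood of $\Delta$ and $k(1,\cdot)\not\equiv0$.
\end{defn}

Consider a compatible Volterra tree in the sense of \cite{AFT} whose differential tree is a ladder, and number its vertices in the order of integration. This gives the following description.

\begin{defn}[Components of $\geovsig$]
A \emph{tree} of degree $n$ is a pair $\nu=(p,w)$, where $w\in[d]^n$ and the parent map $p:[n]\to[n+1]$ satisfies $p(v)>v$. The vertex $n+1$ is the dummy root. For a Lipschitz path $\bX:[0,1]\to\RR^d$, set $r_{n+1}=1$ and
\[
I_\nu(\bX):=\ip{\geovsig(\bX)^1_{01},\nu}
=\int_{0<r_1<\dots<r_n<1}\prod_{v=1}^n k(r_{p(v)},r_v)\,d\bX^{w_1}_{r_1}\cdots d\bX^{w_n}_{r_n}.
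\]
\end{defn}
Integrating successively in $r_1,\dots,r_n$ shows that the integral converges absolutely.

\begin{example}[Permutation trees]
For $\sigma\in\mathfrak S_m$, let $\nu_\sigma$ be the tree of degree $2m$ with $w=1\cdots1$, $p(i)=m+\sigma(i)$ and $p(m+i)=2m+1$ for $i\in[m]$. Then $I_{\nu_\sigma}(\bX)$ is the integral \eqref{eq:perm}.
\end{example}

\begin{defn}[The problem $\Eval_d(k)$]
The input consists of a tree $\nu$, a time series $\bX_0,\bX_{1/M},\dots,\bX_1\in\mathbb Q^d$, and an integer $B$ written in unary. Its total length is $L$. The output is a rational number within $2^{-B}$ of $I_\nu(\bX)$, where $\bX$ is the piecewise linear interpolation of the series.
\end{defn}

\subsection{Signatures of axis paths}
An \emph{axis path} $U$ in $\RR^R$ is a finite sequence of steps $x_1e_{a_1},\dots,x_Qe_{a_Q}$ with rational $x_i$. It is a \emph{lattice path} if all $x_i\in\{0,\pm1\}$. Its length is $|U|=\sum|x_i|$, and its signature is
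\[
\sig(U)=\exp(x_1e_{a_1})\cdots\exp(x_Qe_{a_Q}).
\]
We identify basis tensors with words and write $\sig_m(U)$ for the part of degree $m$. The absolute values of its coefficients sum to at most $|U|^m$.

We say that $U$ has \emph{leading term $\lambda$ in degree $\ell\ge1$} if $\lambda$ is homogeneous of degree $\ell$, possibly zero, and $\sig(U)-1-\lambda$ contains only higher degrees. Concatenation adds leading terms of equal degree, and reversal changes the sign. If $\sig(U)=1+F$ and $\sig(V)=1+G$, then
\[
\sig(UVU^{-1}V^{-1})=1+(FG-GF)(1+F)^{-1}(1+G)^{-1}.
\]
So the leading term of a commutator is the Lie bracket of the leading terms. In particular, every integer combination of Lie monomials of degree $\ell$ is the leading term of a lattice path.

\subsection{Counting problems}
A \emph{constraint system} over $[q]$ consists of $c$ relations in $[q]^3$, each imposed on a triple of variables. Repetitions within a triple are allowed, and every variable occurs somewhere. A 3-CNF formula is such a system with $q=2$. ETH asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $j$ variables cannot be decided in time $O(2^{\delta j})$. We use the following results.

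\begin{enumerate}
\item[(C1)] Counting the solutions of a 3-CNF formula is \#P-complete \cite{Val}. Counting $j$-cliques, with parameter $j$, is \#W[1]-complete \cite{FG}. Finding the size of a maximum cut of a graph is NP-hard \cite{GJS}.
\item[(C2)] Under ETH there is $\varepsilon_0>0$ such that satisfiability of 3-CNF formulas with $c$ clauses cannot be decided in time $O(2^{\varepsilon_0c})$ \cite{IPZ}.
\item[(C3)] Under ETH there are $\alpha_0>0$ and, for arbitrarily large $j$, a graph $H_j$ with $j$ vertices and maximum degree three, with the following property. No algorithm decides in time $O(q^{\alpha_0j/\log j})$ whether a graph on $q$ vertices, coloured by the vertices of $H_j$, contains a colour-preserving copy of $H_j$. This is due to Marx \cite{Marx}; see \cite[Theorem 1.1]{CDNW} for this form.
\end{enumerate}

All our reductions are Turing reductions. We repeatedly use \emph{interpolation} in the following form. Consider a polynomial of degree at most $D$ in a fixed number of variables. Its coefficients are linear combinations of its values at the points with coordinates in $\{0,\dots,D\}$, with rational weights computable in time polynomial in $D$. Extracting a coefficient therefore loses only polynomially many digits.

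\section{The permuted pairing of two signatures}
This section concerns classical signatures only. We show that the following quantity counts the solutions of constraint systems.

\begin{defn}[Permuted pairing]
Let $U$ and $V$ be axis paths in $\RR^R$ and $\RR^{R'}$, let $J$ be an $R'\times R$ matrix, and let $\sigma\in\mathfrak S_m$. We set
\[
P^J_\sigma(U,V)=\sum_{a\in[R]^m}\sum_{b\in[R']^m}\ip{\sig(U),a}\ip{\sig(V),b}\prod_{i=1}^mJ_{b_{\sigma(i)},a_i}.
\]
When $J=\Id$ we write $P_\sigma(U,V)$.
\end{defn}

\subsection{Networks}
We first put constraint systems in a symmetric form.

\begin{defn}[Network]
A \emph{network} of size $N$ over $[q]$, where $N$ is a power of two, consists of sets $T_1,\dots,T_N,T'_1,\dots,T'_N\subset[q]^3$ and a permutation $\pi\in\mathfrak S_{3N}$. Regard $\prod T_i$ and $\prod T'_i$ as subsets of $[q]^{3N}$. The \emph{value} $Z$ of the network is the number of pairs $(x,y)\in\prod T_i\times\prod T'_i$ with $y_{\pi(j)}=x_j$ for all $j$.
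\end{defn}

\begin{lem}\label{lem:network}
From a system of $c$ constraints over $[q]$ one can construct, in time polynomial in $c$ and $q$, a network of size $N<8c$ whose value is the number of solutions.
\end{lem}

\begin{proof}
On the first side, take one copy of $\{(x,x,x):x\in[q]\}$ for each of the $3c$ occurrences of a variable. On the second side, take the $c$ relations, and one \emph{link} $\{(x,x,1):x\in[q]\}$ for each occurrence.

Match the first position of an occurrence with its place in its relation. Order the occurrences of each variable cyclically. Match the first two positions of each link with the third position of its occurrence and the second position of the next occurrence. This forces all occurrences of a variable to agree.

Choose a power of two with $4c\le N<8c$, and pad both sides with copies of $\{(1,1,1)\}$. Each side now has $3N-9c$ unmatched positions, all forced to equal $1$. Match them arbitrarily.
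\end{proof}

\subsection{Short paths with prescribed coefficients}
We work in $\RR^{q+3}$. Its letters are the \emph{data letters} $1,\dots,q$ and three \emph{tags} $\tg_1,\tg_2,\tg_3$. A balanced commutator is a short path, but its leading term contains its factors in many different orders. The tags single out one order.

\begin{lem}[Products as signature coefficients]\label{lem:product}
For every power of two $N$ there is a word of tags $z_1\cdots z_N$ with the following property. Given $T_1,\dots,T_N\subset[q]^3$, there is a lattice path $U_0$ with at most $22q^3N^2$ steps such that every word in $\sig_{4N}(U_0)$ has exactly $N$ tags, and
\[
\ip{\sig(U_0),z_1x^1z_2x^2\cdots z_Nx^N}=\prod_{i=1}^N\mathbf 1_{\{x^i\in T_i\}}
\qquad\text{for all }x^1,\dots,x^N\in[q]^3.
\]
The word and the path can be constructed in time polynomial in $q$ and $N$.
\end{lem}

\begin{proof}
Order the tags by $\tg_1<\tg_2<\tg_3$, and consider the substitution
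\[
\chi:\quad\tg_1\mapsto\tg_1\tg_2,\qquad\tg_2\mapsto\tg_1\tg_3,\qquad\tg_3\mapsto\tg_2\tg_3.
\]
It preserves the strict lexicographic order on words of equal length. For $N=2^h$, put $z_1\cdots z_N=\chi^h(\tg_1)$ and write these letters on the leaves of the complete binary tree. Below an internal node one reads $\chi^j(\tg)\chi^j(\tg')$ for some $j$ and some tags $\tg<\tg'$. Hence, at every internal node, the left word is strictly smaller than the right word.

To leaf $i$ attach a concatenation of triple commutators with leading term
\[
\sum_{x\in T_i}[[[z_i,x_1],x_2],x_3].
\]
Each triple commutator has $22$ steps. To each internal node attach the commutator of the paths at its left and right children, and let $U_0$ be the path at the root. The bound on the number of steps is multiplied by four at each level, which gives $22q^3N^2$. The leading term of $U_0$ has degree $4N$, and each of its words has $N$ tags.

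The \emph{skeleton} of a word is obtained by replacing each data letter by a symbol $*$, which we declare larger than all tags. Identify $T_i$ with the sum of its words. We claim that the leading term at a node with leaves $i,\dots,j$ equals $z_iT_i\cdots z_jT_j$ plus a combination of words whose skeletons are strictly larger than $z_i{*}{*}{*}\cdots z_j{*}{*}{*}$.

At a leaf this holds because all the other words begin with a data letter. At an internal node, let $F$ and $G$ be the leading terms at the children, and let $f<g$ be their distinguished skeletons, which have equal length. By induction, $FG$ is the asserted product plus words with skeleton larger than $fg$. Every skeleton in $GF$ is at least $gf$, and $gf>fg$. This proves the claim. The lemma is the claim at the root.
\end{proof}

\begin{prop}[Networks as pairings]\label{prop:pairing}
Given a network of size $N$ over $[q]$, one can construct in time polynomial in $q$ and $N$ a permutation $\sigma\in\mathfrak S_{5N}$, lattice paths $U_l,V_l$ in $\RR^{q+3}$, and rational numbers $\rho_l$, such that
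\[
Z=\sum_l\rho_l\,P_\sigma(U_l,V_l).
\]
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:product} to the two sides of the network, obtaining $U_0$ and $V_0$. Let $n_j$ be the number of occurrences of $\tg_j$ in $z_1\cdots z_N$. Put $\mathbf n=(n_1,n_2,n_3)$, $\mathbf n!=n_1!\,n_2!\,n_3!$ and $\bar z=\tg_1^{n_1}\tg_2^{n_2}\tg_3^{n_3}$.

For a triple $\alpha$ of nonnegative integers, let $E_\alpha$ be the lattice path with signature $e^{\alpha_1\tg_1}e^{\alpha_2\tg_2}e^{\alpha_3\tg_3}$. Then $\sig_{5N}(U_0E_\alpha)$ is a polynomial in $\alpha$ of degree at most $5N$. Its coefficient of $\alpha^{\mathbf n}$ is $\sig_{4N}(U_0)\,\bar z/\mathbf n!$. The same holds for $V_0$.

Among the first $4N$ positions, call $4i-3$ the $i$-th tag position, and call the other $3N$ positions data positions. Place $\bar z$ in the last $N$ positions. Choose distinct positions $\iota(1),\dots,\iota(N)$ among these so that $\iota(i)$ carries the letter $z_i$. Let $\sigma$ exchange $4i-3$ and $\iota(i)$, and send the $j$-th data position to the $\pi(j)$-th data position.

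Consider the coefficient of $\alpha^{\mathbf n}\beta^{\mathbf n}$ in $P_\sigma(U_0E_\alpha,V_0E_\beta)$. A pair of words $a,b$ contributes only if both end in $\bar z$ and $b_{\sigma(i)}=a_i$ for all $i$. This forces $a_{4i-3}=b_{4i-3}=z_i$. The data positions then carry data letters, since there are exactly $N$ tags among the first $4N$ letters. By Lemma \ref{lem:product}, the coefficient equals $Z/(\mathbf n!)^2$. Interpolation in the six variables $\alpha,\beta$ finishes the proof.
\end{proof}

\subsection{Changing the alphabet}
Let $G_1,\dots,G_R$ and $G'_1,\dots,G'_R$ be axis paths in $\RR^{R_1}$ and $\RR^{R_2}$, with leading terms $\lambda_a$ and $\lambda'_a$ in a common degree $\ell$. For an $R_2\times R_1$ matrix $J$, define
\[
\widehat J_{ba}=\ip{\lambda'_b,J^{\otimes\ell}\lambda_a},\qquad a,b\in[R],
\]
where words are orthonormal.

Let $U,V$ be lattice paths in $\RR^R$ and let $j\ge0$ be an integer. Form $U[j]$ by replacing each step $\pm e_a$ by $G_a^{\pm j}$, and form $V[j]$ in the same way from the $G'_a$. For $\sigma\in\mathfrak S_m$, let $\sigma^{(\ell)}\in\mathfrak S_{\ell m}$ send $(i-1)\ell+r$ to $(\sigma(i)-1)\ell+r$, for $i\in[m]$ and $r\in[\ell]$.

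\begin{lem}[Substitution]\label{lem:subst}
The quantity $P^J_{\sigma^{(\ell)}}(U[j],V[j])$ is a polynomial in $j$ of degree at most $2m$. Its coefficient of $j^{2m}$ is $P^{\widehat J}_\sigma(U,V)$.
\end{lem}

\begin{proof}
Let $\Phi$ be the algebra homomorphism with $\Phi(e_a)=\log\sig(G_a)$. Since $\sig(G_a^{\pm j})=\exp(\pm j\Phi(e_a))$, we have
\[
\sig(U[j])=\sum_{i\ge0}j^i\,\Phi(\sig_i(U)).
\]
Now $\Phi(e_a)$ equals $\lambda_a$ plus terms of higher degree. So only $i\le m$ contributes in degree $\ell m$, and the coefficient of $j^m$ in that degree is $\sum_a\ip{\sig(U),a}\lambda_{a_1}\cdots\lambda_{a_m}$. The same holds for $V$. Pairing these two tensors block by block gives the result.
\end{proof}

For $q=2$, the next lemma reduces the five letters to two. The paths in it do not depend on the matrix $J$.

\begin{lem}[Five planar invariants]\label{lem:five}
There are planar lattice paths $G_a,G'_a$, $a\in[5]$, with leading terms in degree $10$, and an integer $C_0>0$, such that $\widehat J=C_0(\det J)^5\,\Id$ for every real $2\times2$ matrix $J$.
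\end{lem}

\begin{proof}
By Witt's formula \cite{Reu}, the free Lie algebra on two letters has dimension
\[
\tfrac1{10}\left(\tbinom{10}5-\tbinom21\right)=25\ \text{ in bidegree }(5,5),\qquad
\tfrac1{10}\left(\tbinom{10}4-\tbinom52\right)=20\ \text{ in bidegree }(6,4).
\]
In a finite-dimensional representation of $SL_2$, the dimension of the invariants is the multiplicity of the weight $0$ minus that of the weight $2$. The invariant Lie polynomials of degree $10$ therefore form a space of dimension five.

This space is defined by rational linear equations. It thus has an orthogonal basis $\lambda_1,\dots,\lambda_5$ consisting of integer combinations of Lie monomials. Put $C_0=\prod_a\ip{\lambda_a,\lambda_a}$ and $\lambda'_a=C_0\lambda_a/\ip{\lambda_a,\lambda_a}$, and choose lattice paths with these leading terms. Invariance and homogeneity give $J^{\otimes10}\lambda_a=(\det J)^5\lambda_a$ when $\det J>0$. This is a polynomial identity, so it holds for all $J$.
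\end{proof}

\section{Hardness for non-separable kernels}\label{sec:hard}
Let $k$ be analytic, and recall that $K(t,s)=k(1,t)k(t,s)$. Fix rational numbers $0<s_*<t_*<1$ with $k(1,t_*)\ne0$. Fix a rational $\eta>0$ so small that:
\begin{itemize}
\item the real points of the closed polydisc of radius $16\eta$ about $(t_*,s_*)$ lie in the interior of $\Delta$;
\item $K$ extends holomorphically to a neighbourhood of this polydisc;
\item $k(1,\cdot)$ has no zero in $[t_*,t_*+\eta]$.
\end{itemize}
Let $\Lambda$ bound $|K|$ on the polydisc.

\begin{defn}[Sample matrix]
A \emph{sample matrix} is a matrix $J_{ba}=K(t_b,s_a)$ with rational nodes $s_a\in[s_*,s_*+\eta]$ and $t_b\in[t_*,t_*+\eta]$. We write $D$ for a common denominator of the nodes and of $s_*,t_*,\eta$.
\end{defn}

\begin{lem}\label{lem:minor}
If $k$ is not separable, some $2\times2$ sample matrix is invertible.
\end{lem}

\begin{proof}
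Suppose not. By continuity, $k(t,s)k(t',s')-k(t,s')k(t',s)$ vanishes on a nonempty open set. By analyticity, it vanishes on the whole convex set where $s,s'>0$, $t,t'\le1$ and $\max(s,s')<\min(t,t')$. For each $t$ there is $s'<t$ with $k(1,s')\ne0$. Taking $t'=1$ gives $k(t,s)=g(t)k(1,s)$ for all $s<t$, where $g(t)=k(t,s')/k(1,s')$. So $k$ is separable.
\end{proof}

\subsection{Analytic continuation in the clock}
We now recover the permuted pairing from components of scalar paths.

\begin{prop}[From pairings to $\geovsig$]\label{prop:transfer}
Suppose we are given the nodes of a sample matrix $J$, axis paths $U,V$, a permutation $\sigma\in\mathfrak S_m$ and an integer $B$. Using an oracle for $\Eval_1(k)$ on the tree $\nu_\sigma$, one can compute $P^J_\sigma(U,V)$ within $2^{-B}$ in time polynomial in $m$, $B$, $D$ and the size of these data. If $U$ and $V$ are lattice paths, the queried series have integer increments of absolute value at most $2m$.
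\end{prop}

\begin{proof}
After adding zero steps, we may assume that $U$ has steps $x_ie_{a_i}$ and $V$ has steps $y_ie_{b_i}$, where $1\le i\le Q$.

\emph{Step 1: a family of clocks.} For $u\in[i-1,i)$ and $z\in\mathbb C$, put $x(u)=x_i$, $y(u)=y_i$ and
\[
\varphi_z(u)=(1-z)\Big(s_*+\eta\,\frac{u+i-1}{2Q}\Big)+zs_{a_i},\qquad
\theta_z(u)=(1-z)\Big(t_*+\eta\,\frac{u+i-1}{2Q}\Big)+zt_{b_i}.
\]
Both $\varphi_0$ and $\varphi_1$ take values in $[s_*,s_*+\eta]$. Hence $|\varphi_z-s_*|\le16\eta$ for $|z|\le15$, and likewise $|\theta_z-t_*|\le16\eta$. The function
\[
W(z)=\int_{\substack{0<u_1<\dots<u_m<Q\\0<v_1<\dots<v_m<Q}}\ \prod_{i=1}^mK\big(\theta_z(v_{\sigma(i)}),\varphi_z(u_i)\big)\,x(u_i)\,y(v_i)\,du\,dv
\]
is therefore holomorphic near the disc $|z|\le15$. On this disc it is bounded by $W_*=1+(\Lambda|U||V|)^m$.

At $z=1$ each clock is constant on each step and records its direction. Grouping the integral by the directions at the times $u_i$ and $v_i$ gives
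\[
W(1)=P^J_\sigma(U,V).
\]

\emph{Step 2: increasing clocks.} Let $0\le z\le1/(4Q)$. The map $\varphi_z$ sends each $[i-1,i)$ affinely and increasingly onto a subinterval of $[s_*,s_*+\eta]$ of length $(1-z)\eta/(2Q)$. Its jump at an interior integer is at least
\[
\frac{(1-z)\eta}{2Q}-z\eta\ge\frac{\eta}{8Q}.
\]
So $\varphi_z$ is strictly increasing, and the same holds for $\theta_z$.

For $\gamma\in\RR$, let $\bX^{z,\gamma}$ be the scalar path that starts at zero, moves linearly by $\gamma x_i$ on $\varphi_z([i-1,i))$ and by $y_i$ on $\theta_z([i-1,i))$, and is constant elsewhere. Then $I_{\nu_\sigma}(\bX^{z,\gamma})$ is a polynomial in $\gamma$ of degree at most $2m$. Its coefficient of $\gamma^m$ comes from the region where exactly $m$ integration times lie in $[s_*,s_*+\eta]$. These must be the first $m$ times. A change of variables shows that this coefficient is $W(z)$. Hence $W(z)$ is obtained by interpolation from $\gamma=0,\dots,2m$.

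\emph{Step 3: extrapolation.} Put $N_0=B+2+\lceil\log_2W_*\rceil$ and $z_j=j/(4QN_0)$ for $0\le j<N_0$. Let $\widetilde W$ be the polynomial of degree less than $N_0$ that agrees with $W$ at these points. Hermite's formula gives
\[
|W(1)-\widetilde W(1)|
=\bigg|\frac1{2\pi i}\oint_{|\zeta|=15}\frac{W(\zeta)}{\zeta-1}\prod_j\frac{1-z_j}{\zeta-z_j}\,d\zeta\bigg|
\le2W_*14^{-N_0}\le2^{-B-1}.
\]
The Lagrange weights that express $\widetilde W(1)$ through the $W(z_j)$ are rational, and their absolute values are at most $(4QN_0)^{N_0}$. So polynomially many digits of each $W(z_j)$ suffice.

\emph{Step 4: the queries.} All breakpoints of $\bX^{z_j,\gamma}$ are multiples of $1/M$, where $M=8Q^2N_0D$. These paths are therefore interpolations of time series of polynomial size. Each interval on which $\bX^{z_j,\gamma}$ moves consists of the same number $h_j$ of grid steps. We query the path $h_j\bX^{z_j,\gamma}$ and divide the answer by $h_j^{2m}$. The increments of this series are $0$, $\gamma x_i$ and $y_i$, which proves the last assertion.
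\end{proof}

\begin{rem}\label{rem:entries}
With $m=1$ and paths of one step, the proposition computes the entries of $J$. For this reason the next theorem needs no computability assumption on $k$.
\end{rem}

\subsection{The lower bound}
We can now state and prove the main result.

\begin{thm}[Hardness beyond separable kernels]\label{thm:main}
Let $k$ be analytic and not separable. Then $\Eval_1(k)$ is \#P-hard. Under ETH there is $\varepsilon>0$, independent of $k$, such that $\Eval_1(k)$ cannot be solved in time $2^{\varepsilon n}L^{O(1)}$. Both statements hold already for permutation trees and for series whose increments are integers of absolute value at most $n$.
\end{thm}

\begin{proof}
Fix an invertible $2\times2$ sample matrix $J$, by Lemma \ref{lem:minor}. Consider a 3-CNF formula with $c$ clauses and $Z$ solutions. Lemma \ref{lem:network} and Proposition \ref{prop:pairing}, with $q=2$, express $Z$ as a rational combination of pairings $P_\sigma(U_l,V_l)$ of lattice paths in $\RR^5$. Here $\sigma\in\mathfrak S_m$ and $m=5N<40c$.

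Substitute the paths of Lemma \ref{lem:five}. By Lemma \ref{lem:subst} and interpolation in $j$, the number
\[
C_0^m(\det J)^{5m}Z
\]
is a rational combination, computable in polynomial time, of the pairings $P^J_{\sigma^{(10)}}(U_l[j],V_l[j])$ with $0\le j\le2m$. These involve planar lattice paths with polynomially many steps. Proposition \ref{prop:transfer} computes them to any polynomial number of digits, and Remark \ref{rem:entries} does the same for $\det J$. Since $\det J$ is a nonzero constant and $Z\le2^{3c}$, division and rounding give $Z$ exactly. By (C1), the problem is \#P-hard.

All queries have the stated form and have degree at most $20m<800c$. An algorithm with running time $2^{\varepsilon n}L^{O(1)}$ would thus decide satisfiability in time $2^{800\varepsilon c}c^{O(1)}$. For $\varepsilon<\varepsilon_0/800$ this contradicts (C2).
\end{proof}

\section{Special classes of kernels}
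We first show that Theorem \ref{thm:main} is sharp for kernels of finite rank. We then prove stronger lower bounds for fractional kernels and for completely monotone kernels.

\subsection{Kernels of finite rank}
Call a function on $[0,1]$ \emph{effective} if a rational polynomial approximating it uniformly within $2^{-B}$ can be computed in time polynomial in $B$. Rational polynomials and the functions $e^{\lambda t}$ with rational $\lambda$ are effective. The next proposition applies the factorization of \cite[Lemma 7.2]{AFT} term by term.

\begin{prop}[Upper bound]\label{prop:upper}
If $k(t,s)=\sum_{a=1}^Rg_a(t)h_a(s)$ with effective $g_a$ and $h_a$, then $\Eval_d(k)$ can be solved in time $R^nL^{O(1)}$.
\end{prop}

\begin{proof}
The length of $\bX$ is at most $2^{O(L)}$. A uniform change of size $\delta\le1$ in $k$ therefore changes $I_\nu(\bX)$ by at most $2^{O(nL)}\delta$. So we may replace the factors by rational polynomials of size $L^{O(1)}$.

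Expand the kernel product over $(a_1,\dots,a_n)\in[R]^n$. Each term is a constant times $\prod_vf_v(r_v)$, where $f_v=h_{a_v}\prod_{u:\,p(u)=v}g_{a_u}$. The integral of this product is $F_n(1)$, where
\[
F_0=1,\qquad F_v(t)=\int_0^tF_{v-1}(r)f_v(r)\,d\bX^{w_v}_r.
\]
Each $F_v$ is piecewise polynomial on the grid, with degree $L^{O(1)}$. Each of the $n$ steps multiplies a common denominator and a bound for the coefficients by at most $2^{L^{O(1)}}$. So each term is computed exactly in polynomial time.
\end{proof}

For analytic kernels of this form, evaluation is thus polynomial when $R=1$ and \#P-hard when $k$ is not separable. In the latter case, ETH implies that the best possible dependence on the degree is $2^{\Theta(n)}$.

\subsection{Fractional kernels}
In Proposition \ref{prop:upper} the exponent of $L$ does not depend on $n$. Under ETH, this property fails for the following class.

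\begin{defn}[Fractional type]
A kernel $k(t,s)=\kappa(t-s)$, with $\kappa$ smooth on $(0,\infty)$, is \emph{of fractional type} if, for some integer $r\ge0$ and some choice of sign,
\[
\pm\kappa^{(r)}(u)=\int_{[0,\infty)}e^{-\lambda u}\,\mu(d\lambda),\qquad u>0.
\]
Here $\mu$ is a positive measure that dominates a positive multiple of Lebesgue measure on some interval $[\lambda_1,\lambda_2]$ with $\lambda_1<\lambda_2$.
\end{defn}

\begin{example}
The identity $\Gamma(\gamma)u^{-\gamma}=\int_0^\infty e^{-\lambda u}\lambda^{\gamma-1}d\lambda$, for $\gamma>0$, shows that $\kappa(u)=u^\beta$ is of fractional type for every non-integer $\beta>-1$. This includes $u^{H-1/2}$ for $H\in(0,1)\setminus\{1/2\}$. Other examples are $1/(1+u)$ and $e^{-u}u^\beta$ with $-1<\beta<0$.
\end{example}

Kernels of fractional type are analytic, so the notation of Section \ref{sec:hard} applies. We need large sample matrices that can be inverted with a polynomial loss of digits.

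\begin{lem}\label{lem:singular}
Let $k$ be of fractional type, let $R\ge\max(r,2)$, and put $\delta=\eta/(2R)$. Let $J$ be the sample matrix with nodes $t_b=t_*+b\delta$, $0\le b<2R$, and $s_a=s_*+\eta-a\delta$, $0\le a<R$. Then $|J\xi|\ge R^{-CR}|\xi|$ for all $\xi\in\RR^R$.
\end{lem}

\begin{proof}
Let $|\xi|=1$. Put $u_0=t_*-s_*-\eta>0$, $f(u)=\sum_a\xi_a\kappa(u+a\delta)$ and $\Pi(x)=\sum_a\xi_ax^a$. Then $(J\xi)_b=\kappa(1-t_b)f(u_0+b\delta)$, and $|\kappa(1-t_b)|\ge c_0$.

Let $\nabla f(u)=f(u+\delta)-f(u)$ and $\omega(\lambda)=\int_0^\delta e^{-\lambda v}dv$. We have
\[
\pm\nabla^rf(u)=\int e^{-\lambda u}\,\Pi(e^{-\lambda\delta})\,\omega(\lambda)^r\mu(d\lambda).
\]
Evaluate at $u=u_0+b\delta$, multiply by $\xi_b$, and sum over $0\le b<R$. Since $b+r<2R$, we obtain
\[
C\sqrt R\,|J\xi|\ \ge\ \int e^{-\lambda u_0}\,\Pi(e^{-\lambda\delta})^2\,\omega(\lambda)^r\mu(d\lambda)\ \ge\ c_0\,\delta^{r-1}\int_I\Pi(x)^2\,dx.
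\]
Here $I=[e^{-\lambda_2\delta},e^{-\lambda_1\delta}]\subset(0,1]$, and $|I|\ge c_0/R$.

Cut $I$ into $2R$ equal pieces. In every second piece, choose a point $x_j$ with $\Pi(x_j)^2\le(2R/|I|)\int_I\Pi^2$. These $R$ points are at mutual distance at least $|I|/(2R)$. Lagrange's formula then gives
\[
1\le\sum_a|\xi_a|\le R\,(4R/|I|)^{R-1}\max_j|\Pi(x_j)|.
\]
Hence $\int_I\Pi^2\ge R^{-CR}$, and the lemma follows.
\end{proof}

\begin{thm}[Lower bound for fractional kernels]\label{thm:frac}
Let $k$ be of fractional type. Then $\Eval_1(k)$, with parameter $n$, is \#W[1]-hard. Under ETH there is $\alpha>0$ such that, for arbitrarily large $n$, no algorithm solves $\Eval_1(k)$ for all trees of degree at most $n$ in time $O(L^{\alpha n/\log n})$.
\end{thm}

\begin{proof}
We first show that the solutions of a system of $c$ constraints over $[q]$ can be counted in time $O((cq)^{C})$, using queries of degree less than $80c$.

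Enlarging $[q]$ without changing the relations, assume that $R=q+3\ge r$. By Lemma \ref{lem:network} and Proposition \ref{prop:pairing}, it suffices to compute pairings $P_\sigma(U,V)$ to polynomially many digits. Here $U,V$ are lattice paths in $\RR^R$ of polynomial length, and $\sigma\in\mathfrak S_m$ with $m<40c$.

Take $J$ from Lemma \ref{lem:singular}, for which $D=O(R)$. By Remark \ref{rem:entries}, compute a rational matrix $\widetilde J$ with $\|\widetilde J-J\|\le\frac12R^{-CR}\varepsilon$, where $0<\varepsilon\le1$. Put $A=(\widetilde J^{\top}\widetilde J)^{-1}\widetilde J^{\top}$. Then $\|A\|\le2R^{CR}$ and $\|AJ-\Id\|=\|A(J-\widetilde J)\|\le\varepsilon$. Consequently
\[
|P^{AJ}_\sigma(U,V)-P_\sigma(U,V)|\le m\varepsilon\,(2|U||V|)^m.
\]
It is therefore enough to take $\log(1/\varepsilon)$ polynomial in $c$ and $q$.

Apply Lemma \ref{lem:subst} with $\ell=1$. Let $G_a$ be the single step $e_a$, and let $G'_b$ consist of the steps $A_{bi}e_i$, with $i$ running over the $2R$ columns. Then $\widehat J=AJ$. Interpolation and Proposition \ref{prop:transfer} compute $P^{AJ}_\sigma(U,V)$ with queries of degree $2m<80c$. This proves the claim.

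Ordered $j$-cliques in a graph on $q$ vertices are the solutions of a system of $\binom j2$ constraints over $[q]$. With (C1), this gives \#W[1]-hardness.

The problem in (C3) is a system of at most $3j$ constraints, one for each vertex and each edge of $H_j$. All its queries have degree at most $n=240j$. An algorithm as in the statement would solve it in time $O(q^{C+C\alpha n/\log n})$. For small $\alpha$ and large $j$, this contradicts (C3).
\end{proof}

\begin{rem}
For $\kappa(u)=1/(1+u)$, the exponent is optimal up to the factor $\log n$. Indeed, $\kappa(u)=\sum_{j\ge0}2^{-j-1}(1-u)^j$ on $[0,1]$. Truncating after $B+O(nL)$ terms gives a polynomial kernel of rank $L^{O(1)}$. The proof of Proposition \ref{prop:upper} then yields time $L^{O(n)}$.
\end{rem}

\subsection{Completely monotone kernels and increasing paths}
The preceding reductions use oscillating paths and many digits. We now consider positive integrands and ask only for a rough approximation. Let $k(t,s)=\kappa(t-s)$ be a kernel with
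\begin{equation}\label{eq:cm}
\kappa(u)=\int_{[0,\infty)}e^{-\lambda u}\mu(d\lambda),
\end{equation}
where the support of the positive measure $\mu$ contains at least two points. Put $\psi=\log\kappa$. We call $k$ \emph{efficiently computable} if, for rational $u\in(0,1]$, the value $\psi(u)$ can be computed within $2^{-B}$ in time polynomial in $B$ and the denominator of $u$. Examples are $e^{-u}+e^{-2u}$ and $u^{H-1/2}$ with rational $H\in(0,1/2)$.

\begin{thm}[Inapproximability]\label{thm:pos}
Let $k$ be an efficiently computable kernel of the form \eqref{eq:cm}, and let $0<\varepsilon<1$. Given a tree $\nu$ of degree $n$ and a rational time series in $\RR^3$ with nondecreasing coordinates, it is NP-hard to approximate $I_\nu(\bX)$ within a factor $\exp(n^{1-\varepsilon})$.
\end{thm}

\begin{proof}
Since $\kappa$ is decreasing and integrable near zero, $\kappa(1)\le\kappa(u)\le C/u$ on $(0,1]$. Moreover, $|\kappa'(u)|\le2\kappa(u/2)/u$. Hence, on $(0,1]$,
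\begin{equation}\label{eq:psi}
|\psi'(u)|\le Cu^{-2},\qquad
\psi''(u)=\frac1{2\kappa(u)^2}\iint(\lambda-\lambda')^2e^{-(\lambda+\lambda')u}\mu(d\lambda)\mu(d\lambda')\ge c_0u^2.
\end{equation}
Consider a graph on $[N]$ without isolated vertices, and write its edges as pairs $i<j$. Let $\mathrm{cut}$ be the size of its maximum cut. Put $P=N^{N_1}$, where $N_1>6/\varepsilon$ is a fixed integer.

\emph{Step 1: the interactions.} For $x\in\{0,1\}$, put $\theta_i^x=(6(i-1)+2+2x)/(12N)$. For each edge $i<j$, define four numbers by
\begin{equation}\label{eq:ising}
\psi(\theta_j^y-\theta_i^x)+\psi(1-\theta_j^y)=\gamma_{ij}+\alpha_{ij}x+\beta_{ij}y+\omega_{ij}\mathbf 1_{\{x\ne y\}},\qquad x,y\in\{0,1\}.
\end{equation}
With $u=(j-i)/(2N)$ and $h=1/(6N)$, we have $2\omega_{ij}=\psi(u+h)+\psi(u-h)-2\psi(u)$. So \eqref{eq:psi} gives
\[
c_0N^{-4}\le\omega_{ij}\le CN,\qquad|\alpha_{ij}|+|\beta_{ij}|\le CN.
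\]
Compute integers $P_{ij}$ with $0\le P_{ij}-P/\omega_{ij}\le2$. Let $n_i$ be the sum of these integers over the edges at $i$, and put
\[
f_i=\sum_{j>i}P_{ij}\alpha_{ij}+\sum_{j<i}P_{ji}\beta_{ji},
\]
where the sums run over the neighbours of $i$. Compute rational numbers $a_i>0$ with $|n_i\log a_i+f_i|\le1$. They satisfy $|\log a_i|\le CN$.

\emph{Step 2: the tree and the path.} Let $w$ be the concatenation of the blocks $1\,2^{n_i}\,1\,3$, for $i=1,\dots,N$, where $2^{n_i}$ denotes $n_i$ copies of the letter $2$. For each edge $i<j$, pair $P_{ij}$ vertices with letter $2$ in block $i$ with as many in block $j$. Do this so that every vertex with letter $2$ is used exactly once. In each pair, the later vertex is the parent of the earlier one. All other vertices are children of the dummy root. The degree satisfies $N\le n\le CPN^6$.

Put $M=24nN^2$. For $i\in[N]$ and $l\in[6]$, let \emph{pulse} $(i,l)$ be the interval of length $1/M$ starting at $(6(i-1)+l)/(12N)$. The path is constant outside the pulses. On pulse $(i,l)$ it increases linearly in one coordinate, according to the following table, where $A\ge1$ is chosen below:
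\[
\begin{array}{c|cccccc}
l&1&2&3&4&5&6\\\hline
\text{coordinate}&1&2&1&2&1&3\\
\text{increment}&1&1&A&a_i&1&1
\end{array}
\]
Pulses $(i,2)$ and $(i,4)$ start at $\theta_i^0$ and $\theta_i^1$.

\emph{Step 3: the leading coefficient in $A$.} The $N$ letters $3$ of $w$ are separated by other letters, so their times lie in distinct pulses. Hence the $i$-th of them lies in pulse $(i,6)$, and block $i$ lies in the pulses $(i,\cdot)$. In particular, every kernel factor has argument at least $1/(4N)$.

The two letters $1$ of a block lie in different pulses. So $I_\nu(\bX)$ is a polynomial $F(A)$ of degree $N$ with nonnegative coefficients. Its leading coefficient $Y$ comes from the configurations in which every pulse $(i,3)$ is used. Each block then has two possibilities:
\begin{itemize}
\item its letters $1$ lie in pulses $1$ and $3$, and all its letters $2$ lie in pulse $2$; we write $x_i=0$;
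\item its letters $1$ lie in pulses $3$ and $5$, and all its letters $2$ lie in pulse $4$; we write $x_i=1$.
\end{itemize}
Without the kernel factors and the factor $A$, block $i$ integrates to $a_i^{n_ix_i}/n_i!$.

The $3N$ kernel factors of the letters $1$ and $3$ lie between $\kappa(1)$ and $\kappa(1/4)$. In the other factors, move each time to the start of its pulse. By \eqref{eq:psi}, this changes the logarithm of their product by at most $CnN^2/M\le C$. Using \eqref{eq:ising}, we obtain
\[
Y=e^{\Gamma+O(N)}\sum_{x\in\{0,1\}^N}\exp\Big(\sum_ix_i(n_i\log a_i+f_i)+\sum_{\text{edges}}P_{ij}\omega_{ij}\mathbf 1_{\{x_i\ne x_j\}}\Big),
\]
where $\Gamma=\sum_{\text{edges}}P_{ij}\gamma_{ij}-\sum_i\log n_i!$. Since $P_{ij}\omega_{ij}=P+O(N)$, it follows that
\[
\log Y=\Gamma+P\cdot\mathrm{cut}+O(N^3).
\]

\emph{Step 4: conclusion.} For $A=1$, the path has length at most $e^{CN}$ and each kernel factor is at most $CN$. So $F(1)\le e^{CnN}$. The configuration $x=0$ gives $Y\ge\kappa(1)^n/n!$. Therefore $A=2^{C_1n^2}$, for a large fixed integer $C_1$, satisfies $F(1)\le AY$. For this choice,
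\[
A^NY\le I_\nu(\bX)\le A^NY+A^{N-1}F(1)\le2A^NY.
\]
The tree, the series and an approximation of $\Gamma$ within $1$ are computed in time polynomial in $N$. An approximation of $I_\nu(\bX)$ within the factor $\exp(n^{1-\varepsilon})$ thus determines $P\cdot\mathrm{cut}$ up to an error $n^{1-\varepsilon}+O(N^3)$. Since $(N_1+6)(1-\varepsilon)<N_1$ and $N_1>3$, this error is less than $P/2$ for large $N$. Rounding gives $\mathrm{cut}$, and (C1) finishes the proof.
\end{proof}

\begin{rem}
If $\kappa$ is bounded and $\bX$ is increasing, then $I_\nu(\bX)$ lies between $\kappa(1)^n\ip{\sig(\bX),w}$ and $\kappa(0+)^n\ip{\sig(\bX),w}$. A factor $e^{O(n)}$ is then attainable in polynomial time, so the theorem is close to optimal.
\end{rem}

\section{The size of a reduction to the classical signature of an extended path}
We end with a bound that needs no complexity hypothesis. A \emph{local extension} assigns to each Lipschitz path $\bX$ a continuous path $\bar\bX$ of bounded variation, in a fixed but arbitrary dimension. We require the increments of $\bar\bX$ on an interval to depend only on that interval and on the increments of $\bX$ there. The extension $(g,h,\bX)$ of \cite{AFT} is local. The \emph{size} of a word polynomial is $\sum(|\mathbf w|+1)$, summed over the words $\mathbf w$ that occur in it.

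We allow the extension to depend on the tree. For $k(t,s)=g(t)h(s)$ with bounded factors, size $n+1$ then suffices. Indeed, let $c_v$ be the number of children of $v$, and put $d\bar\bX^v=g^{c_v}h\,d\bX^{w_v}$. Then $I_\nu(\bX)=g(1)^{c_{n+1}}\ip{\sig(\bar\bX)_{01},12\cdots n}$.

\begin{thm}[Exponential size]\label{thm:rank}
Let $k$ be analytic and not separable, and let $\sigma\in\mathfrak S_m$. Suppose that a local extension and a word polynomial $\mathbf P$ satisfy
\[
I_{\nu_\sigma}(\bX)=\ip{\sig(\bar\bX)_{01},\mathbf P}
\]
for all scalar Lipschitz paths $\bX$. Then $\mathbf P$ has size at least $2^m=2^{n/2}$.
\end{thm}

\begin{proof}
Let $S$ be the size of $\mathbf P$, and fix $u\in(s_*+\eta,t_*)$. Chen's identity gives
\begin{equation}\label{eq:split}
I_{\nu_\sigma}(\bX)=\sum_{l=1}^SF_l(\bX)G_l(\bX),
\end{equation}
where $F_l$ depends only on the increments of $\bX$ on $[0,u]$, and $G_l$ only on those on $[u,1]$.

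Choose disjoint open intervals $I_1<\dots<I_m$ in $(0,u)$ and $I'_1<\dots<I'_m$ in $(u,1)$. By Lemma \ref{lem:minor} and analyticity, $K$ has a nonzero $2\times2$ minor on each rectangle $I'_{\sigma(i)}\times I_i$. Average over small intervals around the nodes of this minor and invert the resulting matrix. This gives bounded functions $f_{i,1},f_{i,2}$ supported in $I_i$, and $g_{i,1},g_{i,2}$ supported in $I'_{\sigma(i)}$, such that
\[
\iint K(t,s)\,g_{i,b}(t)f_{i,a}(s)\,ds\,dt=\delta_{ab}.
\]
For $a,b\in[2]^m$ and $\xi,\zeta\in\RR^m$, consider the path with derivative $\sum_i(\xi_if_{i,a_i}+\zeta_ig_{i,b_i})$. Its component $I_{\nu_\sigma}$ is a homogeneous polynomial of degree $2m$ in $(\xi,\zeta)$. The coefficient of $\prod_i\xi_i\zeta_i$ comes from placing one time in each interval, so it equals $\prod_i\delta_{a_ib_i}$.

This coefficient is also the alternating sum of the values at $(\xi,\zeta)\in\{0,1\}^{2m}$. In \eqref{eq:split}, the alternating sums over $\xi$ and over $\zeta$ act separately on $F_l$ and on $G_l$. The identity matrix of order $2^m$ is therefore a sum of $S$ matrices of rank at most one. Hence $S\ge2^m$.
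\end{proof}

\end{document}
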